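# The Sharp Rate of Convergence of Smoothed Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

In total variation denoising the term $|\nabla u|$ is commonly replaced by $\sqrt{|\nabla u|^2+\beta^2}$. The standard estimate for the resulting $L^2$ error of the minimizer is $O(\beta^{1/2})$. We prove that on a bounded Lipschitz domain in $\mathbb R^d$, for a fixed penalty weight, the error is $O(\beta^{(d+1)/(2d+1)})$ for all square integrable data. In no dimension can this exponent be increased, even for bounded data. For planar images the optimal exponent is therefore $3/5$, and it becomes $2/3$ for data of bounded variation. The proof rests on a quantitative Sard theorem for graphs with controlled mean curvature.

## 1 Introduction

Given data $z\in L^2(\Omega)$ and parameters $\alpha>0$, $\beta\ge0$, let $u_\beta$ be the minimizer over $L^2(\Omega)$ of

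$$F_\beta(u):=\frac12\|u-z\|_{L^2(\Omega)}^2+\alpha J_\beta(u),\tag{1.1}$$

where

$$J_\beta(u):=\int_\Omega\sqrt{|\nabla u|^2+\beta^2}.\tag{1.2}$$

The function $u_0$ is the restored image of Rudin, Osher, and Fatemi [12]. Methods that need a differentiable integrand, such as the fixed point iteration of Vogel and Oman [13], compute $u_\beta$ for some $\beta>0$ instead.

Dobson and Scherzer [6] also replaced the gradient in (1.2) by a bounded operator $L_\gamma$. They proved convergence, without rates, of the minimizers and of the iteration. They left open how the parameters should be chosen so that the minimizers converge optimally and the iteration is fast. Their conditions for the iteration favor large $\beta$, so one needs to know how large $\beta$ may be for a prescribed accuracy.

The usual answer combines the inequality $0\le J_\beta-J_0\le\beta|\Omega|$ (see Acar and Vogel [1]) with strong convexity. This gives

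$$\|u_\beta-u_0\|_{L^2(\Omega)}\le(\alpha\beta|\Omega|)^{1/2}.\tag{1.3}$$

Estimates of this kind are the standard way to account for smoothing in total variation problems and flows [2, 3, 7]. We know of no earlier estimate with a larger exponent for general data.

We show that the exponent $1/2$ is not optimal in any dimension, and we determine the optimal one:

$$\theta:=\frac{d+1}{2d+1}.$$

For every bounded Lipschitz domain $\Omega\subset\mathbb R^d$ and every $z\in L^2(\Omega)$ we prove

$$\|u_\beta-u_0\|_{L^2(\Omega)}\le C(\Omega)\,\alpha^{\frac1{2d+1}}\big(\alpha+\|z\|_{L^2(\Omega)}\big)^{\frac{d-1}{2d+1}}\,\beta^{\theta}.\tag{1.4}$$

No smoothness of the data and no source condition is required.

The gain has a geometric origin. Smoothing matters mainly where $U=u_\beta/\beta$ is not steep. By the Euler–Lagrange equation, the mean curvature of the graph of $U$ is bounded in $L^2(\Omega)$ independently of $\beta$. We show that the parts of such a graph which are not steep mostly lie over a small set of heights. Collapsing these heights changes $u_\beta$ very little and produces an almost minimizer of $F_0$.

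The statement about heights is a quantitative Sard theorem in the spirit of Yomdin [14], who bounds sets of near-critical values in terms of higher derivatives. Here only the mean curvature is controlled. Our main tool is the Sobolev inequality on the graph [11], whose use goes back to the gradient estimates of Bombieri, De Giorgi, and Miranda [5] and of Ladyzhenskaya and Ural'tseva [10].

Section 2 contains the proof of (1.4). In Section 3 we construct bounded data which show that $\theta$ cannot be increased. In Section 4 we prove the optimal rate $\beta^{2/3}$ for planar data of bounded variation, and deduce an error estimate for the stabilized problem of [6] on rectangles.

## 2 A Rate of Convergence

The following conventions apply in all sections.

- $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain and $\alpha,\beta>0$. The norm and inner product of $L^2(\Omega)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Positive constants $C,c$ depend only on $\Omega$.
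- $J_\beta$ and $J_0$ denote the usual convex, lower semicontinuous extensions of (1.2) to $L^2(\Omega)$. They are finite exactly on $BV(\Omega)\cap L^2(\Omega)$. For either functional, every $u$ is an $L^2$ limit of functions in $C^\infty(\overline\Omega)$ along which the functional converges to its value at $u$.

The minimizer is characterized by $z-u_\beta\in\alpha\,\partial J_\beta(u_\beta)$, and the map $z\mapsto u_\beta$ is nonexpansive in $L^2(\Omega)$. Comparison with the zero function gives $\|u_\beta-z\|\le\|z\|$, and truncation gives $\|u_\beta\|_{L^\infty}\le\|z\|_{L^\infty}$. The same holds for $u_0$.

For a smooth function $U$ we write

$$\omega:=\frac1{\sqrt{1+|\nabla U|^2}},\qquad p:=\omega\nabla U,\qquad H:=\nabla\cdot p.\tag{2.1}$$

The graph $M$ of $U$ has unit normal $(-p,\omega)$, mean curvature $H$, and surface element $dS=dx/\omega$. We identify functions of $x$ with functions on $M$. Their tangential gradients satisfy

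$$|\nabla_Mv|^2=|\nabla v|^2-(p\cdot\nabla v)^2\ge\omega^2|\nabla v|^2.\tag{2.2}$$

The eigenvalues of the matrix $\nabla p$ are the principal curvatures. Hence the second fundamental form $A$ of $M$ satisfies

$$|A|^2=\sum_{i,j}\partial_ip_j\,\partial_jp_i,\qquad |H|\le\sqrt d\,|A|,\qquad|\nabla_M\omega|\le|A|.\tag{2.3}$$

We use two classical results.

*Interior regularity* [8, 9]. Let $g(x,t)$ be smooth and strictly increasing in $t$. If a bounded $BV$ function minimizes $\int\sqrt{1+|\nabla U|^2}+\int\!\int_0^{U(x)}g(x,t)\,dt\,dx$ under compactly supported perturbations in an open set, then it is smooth there. Taking $g=(\beta t-z(x))/\alpha$, we see that for bounded $z$ the function $u_\beta$ is smooth on every open set where $z$ is smooth.

*The Michael–Simon inequality* [11]. If $d\ge2$ and $\varphi$ is a Lipschitz function with compact support on a smooth hypersurface $M\subset\mathbb R^{d+1}$, then

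$$\|\varphi\|_{L^{d/(d-1)}(M)}\le C(d)\int_M\big(|\nabla_M\varphi|+|H||\varphi|\big)\,dS.\tag{2.4}$$

We shall bound a quantity which dominates the error. Put

$$D(v):=\alpha J_0(v)-\langle z-u_\beta,v\rangle,\qquad E:=\inf_{v\in L^2(\Omega)}\big(\|v-u_\beta\|^2+2D(v)\big)^{1/2}.$$

Here $D\ge0$, because

$$\langle z-u_\beta,v\rangle\le\alpha J_\beta(u_\beta+v)-\alpha J_\beta(u_\beta)\le\alpha J_0(v).$$

Expanding the squares gives

$$2F_0(v)=\|v-u_\beta\|^2+2D(v)+\|z\|^2-\|u_\beta\|^2.$$

So the infimum is attained at $u_0$, and

$$\|u_\beta-u_0\|^2\le E^2=2\min F_0-\|z\|^2+\|u_\beta\|^2.\tag{2.5}$$

In particular $E$ depends continuously on $z\in L^2(\Omega)$.

For $U\in C^\infty(\Omega)$, a Borel set $Q\subset\Omega$, and $\tau>0$, define

$$\mathcal S_\tau(Q):=\inf\Big\{\tau|T|+\int_{Q\cap\{U\notin T\}}\omega\,dx\ :\ T\subset\mathbb R\text{ Borel}\Big\}.$$

Taking unions of the sets $T$ shows that $\mathcal S_\tau$ is countably subadditive.

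**Lemma 2.1** *Let $z\in C^\infty(\overline\Omega)$ and $U=u_\beta/\beta$. Suppose that $\mathcal S_\tau(\Omega)\le B\tau^a$ for all $\tau>0$, where $B>0$ and $0<a<1$. Then*

$$E\le C\alpha\,(B\beta/\alpha)^{1/(2-a)}.$$

**Proof:** By interior regularity, $U\in C^\infty(\Omega)\cap W^{1,1}(\Omega)$. The optimality condition reads

$$\langle z-u_\beta,v\rangle=\alpha\int_\Omega p\cdot\nabla v\qquad\text{for all }v\in W^{1,1}(\Omega)\cap L^2(\Omega).\tag{2.6}$$

Let $T$ be a Borel set of finite measure. Put $\psi(t):=\int_0^t\mathbf 1_{\mathbb R\setminus T}$ and $v:=\beta\psi(U)$. Then $|v-u_\beta|\le\beta|T|$ and $\nabla v=\beta\mathbf 1_{\{U\notin T\}}\nabla U$ almost everywhere. Moreover,

$$|\nabla U|-p\cdot\nabla U=\frac{|p|}{1+|p|}\,\omega\le\frac\omega2.$$

Computing $D(v)$ from (2.6), we obtain

$$E^2\le|\Omega|\beta^2|T|^2+\alpha\beta\int_{\{U\notin T\}}\omega\,dx.\tag{2.7}$$

The hypothesis therefore gives

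$$E^2\le|\Omega|\,(\beta B\tau^{a-1})^2+\alpha\beta B\tau^a.$$

For $\tau=(B\beta/\alpha)^{1/(2-a)}$ the right hand side equals $(|\Omega|+1)\alpha^2\tau^2$. □

The choice $T=\emptyset$ in (2.7) reproduces (1.3). To find a better set $T$ we work locally. Fix a Whitney decomposition of $\Omega$ into nonoverlapping closed cubes $Q$ of side $\ell=\ell_Q$. We take it so fine that the concentric cubes $3Q$ lie in $\Omega$, have bounded overlap, and consist of points whose distance to $\partial\Omega$ is comparable to $\ell_Q$. Since $\Omega$ is Lipschitz,

$$\sum_Q|Q|\,\ell_Q^{-q}\le C\int_\Omega\operatorname{dist}(x,\partial\Omega)^{-q}\,dx<\infty\qquad\text{for }0\le q<1.\tag{2.8}$$

The next lemma is a classical integration by parts. It matters that its integrals are taken with respect to $dx$ and not $dS$.

**Lemma 2.2** *For $U\in C^\infty(\Omega)$ and every Whitney cube $Q$,*

$$\int_{2Q}|A|^2\,dx\le C\Big(\ell^{d-2}+\int_{3Q}H^2\,dx\Big).$$

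**Proof:** By (2.3),

$$\sum_{i,j}\partial_i\partial_j(p_ip_j)=|A|^2-H^2+2\,\nabla\cdot(Hp).$$

Take a cutoff function $0\le\phi\le1$ supported in $3Q$, with $\phi=1$ on $2Q$, $|\nabla\phi|\le C/\ell$, and $|\nabla^2\phi|\le C/\ell^2$. Then

$$\int\phi|A|^2\,dx=\int\big(\phi H^2+2H\,p\cdot\nabla\phi+p\cdot(\nabla^2\phi)p\big)\,dx,$$

and the assertion follows from $|p|\le1$. □

**Theorem 2.3 (A quantitative Sard theorem)** *Let $U\in C^\infty(\Omega)$ and suppose $H\in L^2(\Omega)$. Then for every $\tau>0$,*

$$\mathcal S_\tau(\Omega)\le C\,(1+\|H\|)^{\frac{d-1}{d+1}}\,\tau^{\frac1{d+1}}.$$

For $\tau=\lambda^{d+1}$ this says that, after deleting a set of heights of measure $O(\lambda^{-d})$, the integral of $\omega$ over the rest of $\Omega$ is $O(\lambda)$.

**Proof:** If $d=1$, take $T:=U(\{\omega\ge\sqrt\tau\})$. Since $|U'|\le1/\omega$, we have $|T|\le|\Omega|/\sqrt\tau$, and so $\mathcal S_\tau(\Omega)\le2|\Omega|\sqrt\tau$.

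Now let $d\ge2$ and fix a Whitney cube $Q$. Partition $\mathbb R$ into half-open intervals $I$ of a length $r$ to be chosen below. Define

$$a_I:=\int_{Q\cap\{U\in I\}}\omega\,dx,\qquad\Omega_I:=\{x\in2Q:U(x)\in3I\},$$

$$m_I:=|\Omega_I|,\qquad\kappa_I:=\int_{\Omega_I}\big(|A|+\ell^{-1}\big)\,dx.$$

Each point of $2Q$ lies in three of the sets $\Omega_I$. Taking for $T$ the union of the intervals with $a_I>\tau r$, we get

$$\mathcal S_\tau(Q)\le\sum_I\min\{\tau r,a_I\}.\tag{2.9}$$

We first estimate a single $a_I$. Let

$$\eta(x):=\eta_1(x)\,\eta_2(U(x)),\tag{2.10}$$

where $\eta_1,\eta_2$ are smooth cutoff functions with values in $[0,1]$. They equal $1$ on $Q$ and $I$, are supported in $2Q$ and $3I$, and have derivatives of order $i\le2$ bounded by $C\ell^{-i}$ and $Cr^{-i}$, respectively. Since $|\nabla_MU|\le1$, we have $|\nabla_M\eta|\le C(\ell^{-1}+r^{-1})$. Put

$$\varphi:=\omega^2\eta^{d+1},\qquad X:=\int_M\omega^2\eta^d\,dS,$$

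so that $a_I\le X<\infty$. From (2.3) and $\omega\le1$,

$$|\nabla_M\varphi|+|H|\varphi\le C\omega\big(|A|+\ell^{-1}\big)\mathbf 1_{\Omega_I}+Cr^{-1}\omega^2\eta^d.$$

As $\omega\,dS=dx$, inequality (2.4) gives

$$\|\varphi\|_{L^{d/(d-1)}(M)}\le C(\kappa_I+X/r).$$

Next write $\omega^2\eta^d=\omega^{2/(d+1)}\varphi^{d/(d+1)}$ and apply Hölder's inequality with exponents $\frac{d+1}2$ and $\frac{d+1}{d-1}$. This yields

$$X\le C\,m_I^{\frac2{d+1}}\,(\kappa_I+X/r)^{\frac d{d+1}}.$$

Treating the cases $X/r\le\kappa_I$ and $X/r>\kappa_I$ separately, we arrive at

$$a_I\le C\,m_I^{\frac2{d+1}}\kappa_I^{\frac d{d+1}}+C\,m_I^2\,r^{-d}.\tag{2.11}$$

We insert (2.11) into (2.9) and use $\min\{x,y\}\le x^{1-s}y^s$, with $s=\frac{d+1}{d+2}$ for the first term and $s=\frac12$ for the second:

$$\mathcal S_\tau(Q)\le C\sum_I\Big((\tau r)^{\frac1{d+2}}\,m_I^{\frac2{d+2}}\kappa_I^{\frac d{d+2}}+(\tau r^{1-d})^{\frac12}\,m_I\Big).$$

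Let $\bar\kappa_Q$ be the mean value of $|A|+\ell^{-1}$ over $2Q$. Then $\sum_Im_I\le C|Q|$ and $\sum_I\kappa_I\le C|Q|\bar\kappa_Q$. By Hölder's inequality for sums,

$$\mathcal S_\tau(Q)\le C|Q|\Big((\tau r\bar\kappa_Q^{\,d})^{\frac1{d+2}}+(\tau r^{1-d})^{\frac12}\Big).$$

The two terms are equal for $r=(\tau/\bar\kappa_Q^{\,2})^{1/(d+1)}$. With $q:=\frac{d-1}{d+1}$ this choice gives

$$\mathcal S_\tau(Q)\le C\,\tau^{\frac1{d+1}}\,|Q|\,\bar\kappa_Q^{\,q}.\tag{2.12}$$

It remains to sum over the cubes. Lemma 2.2 shows that $\bar\kappa_Q\le C\ell_Q^{-1}+C\big(|Q|^{-1}\int_{3Q}H^2\big)^{1/2}$. By (2.8), Hölder's inequality, and the bounded overlap,

$$\sum_Q|Q|\,\bar\kappa_Q^{\,q}\le C\sum_Q|Q|\,\ell_Q^{-q}+C|\Omega|^{1-q/2}\Big(\sum_Q\int_{3Q}H^2\Big)^{q/2}\le C(1+\|H\|)^q.$$

The theorem follows from (2.12) and subadditivity. □

We can now prove the main estimate.

**Theorem 2.4 (Rate of convergence)** *For every $z\in L^2(\Omega)$ and all $\alpha,\beta>0$,*

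$$\|u_\beta-u_0\|\le E\le C\,\alpha^{\frac1{2d+1}}\big(\alpha+\|u_\beta-z\|\big)^{\frac{d-1}{2d+1}}\,\beta^{\theta}.\tag{2.13}$$

*In particular (1.4) holds.*

**Proof:** The first inequality is (2.5). Both sides of the second are continuous in $z\in L^2(\Omega)$, so we may assume $z\in C^\infty(\overline\Omega)$. By (2.6), the function $U=u_\beta/\beta$ has $H=(u_\beta-z)/\alpha$. Theorem 2.3 shows that Lemma 2.1 applies with

$$a=\frac1{d+1},\qquad B=C\big(1+\|u_\beta-z\|/\alpha\big)^{\frac{d-1}{d+1}}.$$

Since $1/(2-a)=\theta$, the result is (2.13). □

The estimate improves on (1.3) once $\beta/\alpha$ is below a constant multiple of $(1+\|u_\beta-z\|/\alpha)^{2-2d}$. The penalty converges at the same rate. Indeed, $0\le F_\beta(u_\beta)-F_0(u_0)\le\alpha\beta|\Omega|$ implies

$$|J_\beta(u_\beta)-J_0(u_0)|\le\beta|\Omega|+\alpha^{-1}\|z\|\,\|u_\beta-u_0\|.$$

The theorem also applies to indirect measurements, with the error measured in the data space.

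**Corollary 2.5** *Let $K$ be a linear operator from $L^2(\Omega)$ into a Hilbert space $Y$ with $\|K\|\le1$, and let $y\in Y$. Suppose that $w_\beta$ minimizes $\frac12\|Ku-y\|_Y^2+\alpha J_\beta(u)$ over $L^2(\Omega)$, and that $w_0$ minimizes the same functional with $J_0$ in place of $J_\beta$. Then*

$$\|K(w_\beta-w_0)\|_Y\le C\,\alpha^{\frac1{2d+1}}\big(\alpha+\|y\|_Y\big)^{\frac{d-1}{2d+1}}\,\beta^\theta.$$

**Proof:** Put $z:=w_\beta+K^*(y-Kw_\beta)$. Then $z-w_\beta\in\alpha\,\partial J_\beta(w_\beta)$, so $w_\beta=u_\beta$ for these data. Comparison with the zero function gives $\|z-u_\beta\|\le\|y-Kw_\beta\|_Y\le\|y\|_Y$. Expanding the square shows that $w_0$ minimizes $\|K(v-w_\beta)\|_Y^2+2D(v)$. The minimum is at most $E^2$ and $D\ge0$, so (2.13) gives the assertion. □

## 3 Optimality of the Rate

In one dimension the rate of Theorem 2.4 is attained by a signal with three grey values.

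**Example 3.1** *Let $\Omega=(0,3)$, and let $z$ take the values $-2\alpha$, $0$, $2\alpha$ on the three consecutive unit intervals. Then*

$$\|u_\beta-u_0\|\ge\tfrac16\,\alpha^{1/3}\beta^{2/3}\qquad\text{for }0<\beta\le\alpha.\tag{3.1}$$

To see this, let $p_0(x):=\min\{x,1,3-x\}$. Since $z/2=-\alpha p_0'$, we have $\langle z/2,v\rangle\le\alpha J_0(v)$ for all $v$, with equality for $v=z/2$. Hence $u_0=z/2$.

Put $\delta:=\|u_\beta-u_0\|$. We may assume $\delta\le\alpha/4$, as otherwise (3.1) is clear. On $(1,2)$ the function $U=u_\beta/\beta$ is smooth. Variations which are constant near $[0,1]$ and vanish near $[2,3]$ show that

$$p(x)=\frac1\alpha\int_0^x(u_\beta-z)=1+\frac1\alpha\int_0^x(u_\beta-u_0),\qquad1<x<2.$$

Therefore $p\ge\frac12$ and $0<1-p^2\le3\delta/\alpha$ on $(1,2)$, so that

$$u_\beta'=\frac{\beta p}{\sqrt{1-p^2}}\ge\frac\beta2\sqrt{\frac\alpha{3\delta}}$$

there. A function with slope at least $b>0$ on a unit interval has $L^2$ norm at least $b/\sqrt{12}$. Since $u_0=0$ on $(1,2)$, we get $\delta^3\ge\alpha\beta^2/144$, which implies (3.1).

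The same bound holds on the rectangle $(0,3)\times(0,1)$ with data $z(x_1)$. Averaging in $x_2$ does not increase $F_\beta$ or $F_0$, so both minimizers depend on $x_1$ only.

For the rest of this section let $d\ge2$. We construct a graph with bounded mean curvature containing a steep wall of height about $\lambda^{-d}$. A path of width $\lambda$, on which $\omega$ is of order $\lambda$, winds up this wall. The data are built from the mean curvature of the graph so that $u_0=0$, while $u_\beta/\beta$ is forced to climb the path when $\beta$ is at most of order $\lambda^{2d+1}$. We use a sequence of such walls in order to treat a sequence of values of $\beta$ with the same data.

A dilation of $\Omega$ multiplies $\alpha$ and $\beta$ by constants. We may therefore assume that $\Omega$ contains the closed ball of radius $3$ about the origin. Write $x=re$ with $e\in S^{d-1}$. For $j\ge1$ put

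$$r_j:=2-2^{1-j},\qquad\rho_j:=2^{-j-1},\qquad Z_j:=\{r_j\le r\le r_j+\rho_j\}.$$

Let $N_j$ be integers such that the numbers $\lambda_j:=1/N_j$ satisfy

$$0<\lambda_j\le c_1\rho_j,\qquad\lambda_{j+1}\le\lambda_j^d.\tag{3.2}$$

The constant $c_1\le\frac12$ will be fixed in the proof of Theorem 3.3. Until then all constants are independent of $c_1$, of $j$, and of the sequence $(N_j)$.

**The walls.** Let $P(r)$ be the continuous function with the following properties:

- $P(0)=0$, and $P=(1+\lambda_j^{2d})^{-1/2}$ on $[r_j,r_j+\rho_j]$;
- $P$ is affine on $[0,1]$ and on each interval $[r_j+\rho_j,r_{j+1}]$;
- $P(r)=\max\{3-r,0\}$ for $r\ge2$.

By (3.2), $P$ is nondecreasing on $[0,2]$ and has Lipschitz constant $1$. For $r<2$ put $U_0(r):=\int_0^rP/\sqrt{1-P^2}$. On $Z_j$ this radial function has slope $\lambda_j^{-d}$.

**The paths.** We modify $U_0$ inside each $Z_j$. Fix $j$, drop it from $\rho$, $\lambda$, $N$, and put

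$$n_0:=N^{d-1},\qquad n:=\lfloor\rho N^{d+1}/4\rfloor.$$

By (3.2) we have $n_0\ge8$, $n\ge4n_0$, and $n\ge\rho\lambda^{-d-1}/8$.

List the points of $\{1,\dots,N\}^{d-1}$ so that consecutive points are nearest neighbors. Running through this list alternately forwards and backwards gives a sequence $(y_k)$ with $|y_{k+1}-y_k|\le1$. Any $2n_0$ consecutive terms contain each lattice point exactly twice.

Choose $\chi\in C_0^\infty((-2,2)^{d-1})$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]^{d-1}$. Choose a smooth nondecreasing function $h_0$ which is $0$ on $(-\infty,-2]$, is $1$ on $[2,\infty)$, and has $h_0'\ge\frac14$ on $[-1,1]$. The function $h(t):=h_0(t)\,h_0(6-8t/n_0)$ is supported in $[-2,n_0]$ and satisfies

$$|h|+|h'|+|h''|\le C,\qquad h'\ge-C/n_0,\qquad h'\ge\tfrac14\ \text{ on }[-1,1].$$

Let $y=y(e)\in\mathbb R^{d-1}$ be stereographic coordinates on the sphere. For $0\le t\le\rho\lambda^{-d}$ define

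$$f(e,t):=r_j+\lambda^dt+c_0\lambda^2\sum_{k=n+1}^{3n}\chi(Ny-y_k)\,h(Nt-k).$$

The sum vanishes for $|y|_\infty\ge2$ and near both ends of the $t$-interval. At each point it has at most $2\cdot4^{d-1}$ nonzero terms. Since $\lambda/n_0=\lambda^d$, we can fix $c_0=c_0(d)>0$ so small that the negative terms of $f_t$ add up to no less than $-\lambda^d/2$. Then

$$f_t\ge\lambda^d/2,\qquad|\nabla f|\le C\lambda,\qquad|\nabla^2f|\le C,\tag{3.3}$$

with derivatives taken on $S^{d-1}\times\mathbb R$. Moreover, $f_t\ge c_0\lambda/4$ on each of the cubes

$$W_k:=\{(y,t):|Ny-y_k|_\infty\le1,\ |Nt-k|\le1\},\qquad n<k\le3n.$$

The map $(e,t)\mapsto f(e,t)e$ is a diffeomorphism onto $Z_j$. We define $U$ on $Z_j$ by

$$U\big(f(e,t)e\big):=U_0(r_j)+t.$$

It agrees with $U_0$ near $\partial Z_j$. On the rest of $\{r<2\}$ we put $U:=U_0$.

Over $Z_j$ the graph of $U$ is parametrized by $(e,t)\mapsto(fe,\,U_0(r_j)+t)$, where $1\le f\le2$. By (3.3) this map has bounded second derivatives, and its metric is uniformly equivalent to that of $S^{d-1}\times\mathbb R$. Hence $|H|\le C$ on $Z_j$. Differentiating the definition of $U$ gives

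$$(p,\omega)=\frac{(e-f^{-1}\nabla_ef,\ f_t)}{\sqrt{1+f^{-2}|\nabla_ef|^2+f_t^2}}.$$

In particular,

$$|(p,\omega)-(e,0)|\le C\lambda\ \text{ on }Z_j,\qquad\omega\ge c\lambda\ \text{ on each }W_k.\tag{3.4}$$

**The data.** Outside the shells $Z_j$ put $p:=P(r)e$ and $\omega:=\sqrt{1-P^2}$. For $r<2$ this agrees with (2.1). By (3.2) and (3.4),

$$|(p,\omega)-(e,0)|\le C\lambda_j^d\qquad\text{for }r_j+\rho_j\le r\le2.\tag{3.5}$$

Thus $p$ is continuous on $\Omega$. It has compact support, satisfies $|p|\le1$, and is locally Lipschitz with $|\nabla\cdot p|\le C$ away from the sphere $r=2$. By continuity this sphere does not contribute to the distributional divergence. We set

$$z:=-\alpha\,\nabla\cdot p,\qquad\text{so that}\quad\|z\|_{L^\infty}\le C\alpha.$$

Since $\langle z,v\rangle\le\alpha J_0(v)$ for all $v$, these data have $u_0=0$. Expanding $F_\beta(\beta V)$ shows that $V=u_\beta/\beta$ minimizes

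$$\frac\beta{2\alpha}\|V\|^2+\mathcal B(V),\qquad\mathcal B(V):=J_1(V)+\int_\Omega(V\,\nabla\cdot p-\omega).\tag{3.6}$$

For $V\in W^{1,1}(\Omega)$, in terms of $\xi:=(\nabla V,1)$ and the unit vector $\nu:=(p,\omega)$,

$$\mathcal B(V)=\int_\Omega\big(|\xi|-\nu\cdot\xi\big)=\frac12\int_\Omega|\xi|\,\Big|\frac\xi{|\xi|}-\nu\Big|^2.\tag{3.7}$$

**Lemma 3.2** *For every $V\in BV(\Omega)\cap L^2(\Omega)$ and every $j$, at least one of the inequalities*

$$\mathcal B(V)\ge c\,\rho_j\lambda_j,\qquad\|V\|_{L^1(\Omega)}\ge c\,\rho_j^2\lambda_j^{-d}$$

*holds.*

**Proof:** By approximation we may assume that $V\in C^\infty(\overline\Omega)$. On $Z_j$ put $s:=|\nabla_M(V-U)|$. We have $\xi=\nu/\omega+(\nabla(V-U),0)$, so (2.2) gives

$$|\xi|^2-(\nu\cdot\xi)^2=s^2,\qquad|\xi|\le(1+s)/\omega.$$

Consequently

$$|\xi|-\nu\cdot\xi\ge\frac{s^2}{2|\xi|}\ge\frac\omega2\,\Phi(s),\qquad\Phi(s):=\frac{s^2}{1+s}.$$

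The function $\Phi$ is convex and increasing.

Mean values over $W_k$ will be taken with respect to $dy\,dt$. Let $s_k$ be the mean value of $s$ over $W_k$, and let $\bar s$ be the average of the $2n$ numbers $s_k$. Each point lies in at most three of the cubes. By (3.4), on these cubes

$$dx=\omega\,dS\ge c\lambda\,dy\,dt.\tag{3.8}$$

The integrand in (3.7) is nonnegative, so Jensen's inequality yields

$$\mathcal B(V)\ge c\lambda^{d+2}\sum_k\Phi(s_k)\ge c\,n\lambda^{d+2}\,\Phi(\bar s)\ge c\,\rho\lambda\,\Phi(\bar s).\tag{3.9}$$

Let $v_k$ be the mean value of $V$ over $W_k$. The function $V-t$ has mean value $v_k-k\lambda$ there, and its gradient with respect to $(y,t)$ is bounded by $Cs$. Consecutive cubes share at least a quarter of their volume. The Poincaré inequality on cubes therefore gives

$$|v_{k+1}-v_k-\lambda|\le C\lambda\,(s_k+s_{k+1}).$$

Summing, we find a constant $C_1$ such that

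$$|v_{k+n}-v_k-n\lambda|\le C_1n\lambda\,\bar s,\qquad n<k\le2n.$$

If $\bar s\ge1/(2C_1)$, then (3.9) is the first alternative. Otherwise $|v_k|+|v_{k+n}|\ge n\lambda/2$ for $n<k\le2n$, and (3.8) gives

$$\|V\|_{L^1(\Omega)}\ge c\lambda^{d+1}\sum_k|v_k|\ge c\,n^2\lambda^{d+2}\ge c\,\rho^2\lambda^{-d}.\qquad\square$$

**Theorem 3.3 (Optimality)** *Let $d\ge2$. There are constants $C,c>0$, depending only on $\Omega$, with the following properties for every $\alpha>0$.*

*(a) For every $0<\beta\le c\alpha$ there are data with $\|z\|_{L^\infty}\le C\alpha$ and*

$$\|u_\beta-u_0\|\ge c\,\alpha^{1-\theta}\beta^\theta.$$

*(b) For every positive function $\varepsilon(\beta)$ tending to $0$ as $\beta\to0$, there is a single function $z$ with $\|z\|_{L^\infty}\le C\alpha$ and*

$$\limsup_{\beta\to0}\frac{\|u_\beta-u_0\|}{\varepsilon(\beta)\,\beta^\theta}=\infty.$$

**Proof:** We use the data constructed above. Let $V_j$ be the continuous function which equals $U$ for $r\le r_j+\rho_j$ and is radial for larger $r$, with slope $\lambda_j^{-d}$ for $r<2$ and slope $P/\sqrt{1-P^2}$ for $r>2$. Then $V_j\in W^{1,1}(\Omega)$ and $0\le V_j\le2\lambda_j^{-d}+1$.

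For $V_j$ the integrand in (3.7) vanishes unless $r_j+\rho_j<r<2$. In that region it is at most $C\lambda_j^{-d}\lambda_j^{2d}$, by (3.5). Comparing $u_\beta/\beta$ with $V_j$ in (3.6), we obtain

$$\mathcal B(u_\beta/\beta)\le C\Big(\frac\beta\alpha\,\lambda_j^{-2d}+\lambda_j^d\Big).$$

Suppose that

$$\beta\le\beta_j:=c_1\alpha\rho_j\lambda_j^{2d+1}.$$

Since $\lambda_j^d\le\lambda_j^2\le c_1\rho_j\lambda_j$, it follows that $\mathcal B(u_\beta/\beta)\le2Cc_1\rho_j\lambda_j$. We now fix $c_1$ so small that this excludes the first alternative of Lemma 3.2. As $u_0=0$, the second alternative gives

$$\|u_\beta-u_0\|\ge c\,\rho_j^2\,\beta\,\lambda_j^{-d}\qquad\text{for }0<\beta\le\beta_j.\tag{3.10}$$

For (a), let $N_1$ be the largest integer for which $\beta\le\beta_1$. If $\beta/\alpha$ is small enough, then $\lambda_1\le c_1\rho_1$ and $N_1\ge c(\alpha/\beta)^{1/(2d+1)}$. Choose the remaining $N_j$ according to (3.2), and apply (3.10) with $j=1$.

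For (b), choose the $N_j$ successively so large that (3.2) holds and $\varepsilon(\beta_j)\le\rho_j^4$. By (3.10),

$$\|u_{\beta_j}-u_0\|\ge c\,\rho_j^3\,\alpha^{1-\theta}\beta_j^\theta\ge c\,\rho_j^{-1}\alpha^{1-\theta}\,\varepsilon(\beta_j)\,\beta_j^\theta.$$

Since $\rho_j\to0$, the assertion follows. □

For data with $\|z\|_{L^\infty}\le C\alpha$, the upper bound (1.4) is a constant times $\alpha^{1-\theta}\beta^\theta$. On this class, and for $\beta\le c\alpha$, Theorems 2.4 and 3.3 thus determine the worst error up to a factor depending only on $\Omega$.

## 4 Planar Images of Bounded Variation

The data of Theorem 3.3 oscillate on fine scales. In the plane, a bound on the variation of the data restores the one-dimensional rate. The proof uses the truncation method for elliptic equations with $L^1$ right hand sides (cf. [4]), applied on the graph.

**Theorem 4.1 (Data of bounded variation)** *Let $d=2$ and $z\in BV(\Omega)$. Then for all $\alpha,\beta>0$,*

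$$\|u_\beta-u_0\|\le C\,\big(\alpha+J_0(z)\big)^{1/3}\beta^{2/3}.$$

By Example 3.1 the exponent $2/3$ cannot be increased.

**Proof:** For $\beta\ge\alpha$ the assertion follows from (1.3), so let $\beta\le\alpha$. By approximation we may assume $z\in C^\infty(\overline\Omega)$. Let $U=u_\beta/\beta$. The classical formula for the Laplacian of the unit normal of a hypersurface gives

$$\Delta_M\omega=-|A|^2\omega-\nabla_MH\cdot\nabla_MU=-\omega\big(|A|^2+p\cdot\nabla H\big).\tag{4.1}$$

We keep the notation of the proof of Theorem 2.3, now with $r=\ell$, and put

$$\mu_I:=\int_{\Omega_I}\big(\ell^{-2}+|A|^2+|\nabla H|\big)\,dx.$$

The cutoff (2.10) is the restriction to $M$ of the function $\eta_1(x)\eta_2(t)$ on $\mathbb R^3$. Hence

$$|\Delta_M\eta^2|\le C\big(\ell^{-2}+\ell^{-1}|H|\big)\le C\big(\ell^{-2}+|A|^2\big).$$

For $k>0$ let $g:=\min\{\omega,k\}$ and $G:=\int_0^\omega\min\{s,k\}\,ds$. Both $g^2$ and $G$ are at most $k\omega$. Integrating by parts and using (4.1) and $\omega\,dS=dx$, we get

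$$\int_M\eta^2|\nabla_Mg|^2\,dS=-\int_M\eta^2g\,\Delta_M\omega\,dS+\int_MG\,\Delta_M\eta^2\,dS\le Ck\mu_I.$$

The function $\varphi:=\eta g$ therefore satisfies

$$\int_M\big(|\nabla_M\varphi|^2+H^2\varphi^2\big)\,dS\le Ck\mu_I,\qquad\int_M\varphi^2\,dS\le km_I.$$

We apply (2.4) first to $\varphi^3$ and then to $\varphi^2$, each time followed by the Cauchy–Schwarz inequality:

$$\int_M\varphi^6\,dS\le Ck\mu_I\int_M\varphi^4\,dS\le C(k\mu_I)^2\int_M\varphi^2\,dS\le Ck^3m_I\mu_I^2.$$

So the part of $M$ where $\eta=1$ and $\omega>k$ has area at most $Cm_I\mu_I^2k^{-3}$.

If $\mu_I=0$, then $a_I=0$. Otherwise we split the range of $\omega$ at the levels $2^i\mu_I$, $i\ge0$, and obtain

$$a_I\le\int_{\{\eta=1\}}\omega^2\,dS\le\mu_Im_I+Cm_I\mu_I^2\sum_{i\ge0}(2^i\mu_I)^{-1}\le Cm_I\mu_I.$$

By (2.9), the Cauchy–Schwarz inequality, and Lemma 2.2,

$$\mathcal S_\tau(Q)\le C\sum_I(\tau\ell\,m_I\mu_I)^{1/2}\le C\tau^{1/2}\ell^{3/2}\Big(1+\int_{3Q}\big(H^2+|\nabla H|\big)\,dx\Big)^{1/2}.$$

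The sums $\sum_Q\ell_Q^{3/2}$ and $\sum_Q\ell_Q^3$ are finite by (2.8). Summing over $Q$ and using the Cauchy–Schwarz inequality once more, we find

$$\mathcal S_\tau(\Omega)\le B\tau^{1/2},\qquad B^2=C\big(1+\|H\|^2+\|\nabla H\|_{L^1(\Omega)}\big).$$

Finally, $F_\beta(u_\beta)\le F_\beta(z)$ gives

$$\tfrac12\|u_\beta-z\|^2+\alpha J_0(u_\beta)\le\alpha\big(J_0(z)+\beta|\Omega|\big).\tag{4.2}$$

Since $H=(u_\beta-z)/\alpha$ and $\beta\le\alpha$, this shows that $B^2\le C(\alpha+J_0(z))/\alpha$. Lemma 2.1 with $a=\frac12$ and (2.5) complete the proof. □

We conclude with the stabilized problem of [6]. Let $\Omega\subset\mathbb R^2$ be a rectangle, let $R_\gamma:=(I-\gamma\Delta)^{-1}$ with Neumann boundary conditions, and let $L_\gamma:=\nabla R_\gamma$. Denote by $u_{\beta\gamma}$ the minimizer of

$$\frac12\|u-z\|^2+\alpha\int_\Omega\sqrt{|L_\gamma u|^2+\beta^2}.$$

**Corollary 4.2** *Let $\Omega$ be a rectangle, $z\in BV(\Omega)\cap L^\infty(\Omega)$, $0<\beta\le\alpha$, and $\gamma>0$. With $\Lambda:=\alpha+J_0(z)$,*

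$$\|u_{\beta\gamma}-u_0\|\le C\Lambda^{1/3}\beta^{2/3}+C\big(\Lambda\|z\|_{L^\infty}\big)^{1/2}\gamma^{1/4}.$$

**Proof:** The operator $R_\gamma$ is selfadjoint. It convolves the even periodic extension of a function with a probability density whose first absolute moment is at most $C\sqrt\gamma$. Hence

$$J_\beta(R_\gamma w)\le J_\beta(w),\qquad\|R_\gamma w\|_{L^\infty}\le\|w\|_{L^\infty},\qquad\|w-R_\gamma w\|_{L^1}\le C\sqrt\gamma\,J_0(w).$$

Write $u=u_\beta$, $v=u_{\beta\gamma}$, and $b=z-u$. The two optimality conditions give

$$\alpha J_\beta(R_\gamma v)\ge\alpha J_\beta(u)+\langle b,R_\gamma v-u\rangle,$$

$$\alpha J_\beta(u)\ge\alpha J_\beta(R_\gamma u)\ge\alpha J_\beta(R_\gamma v)+\langle z-v,u-v\rangle.$$

Adding them yields $\|u-v\|^2\le\langle b-R_\gamma b,v\rangle$. We write $v=(v-u)+u$ and use Young's inequality to get

$$\|u-v\|^2\le\|b-R_\gamma b\|^2+2\|u\|_{L^\infty}\|b-R_\gamma b\|_{L^1}\le C\|z\|_{L^\infty}\sqrt\gamma\,J_0(b).$$

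By (4.2), $J_0(b)\le C\Lambda$. The assertion now follows from Theorem 4.1. □

For fixed $\alpha$ and $z$ as in the corollary, an accuracy of order $\epsilon$ is thus reached with $\beta\sim\epsilon^{3/2}$ and $\gamma\sim\epsilon^4$, whereas (1.3) calls for $\beta\sim\epsilon^2$.

Two questions are not addressed by these results:

- whether (1.4) holds for finite difference approximations of the gradient, with a constant independent of the mesh size;
- which parameters minimize the total work of the fixed point iteration, which is the other half of the question raised in [6].
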